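# Relative Loss Bounds for Deterministic First Order Algorithms with Arbitrary Adaptive Learning Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Forster and Warmuth conjectured that adaptive learning rates cannot give a first order algorithm logarithmic relative loss in linear regression. We prove this for deterministic algorithms that keep $k$ linear combinations of past instances and precondition only the step they take. The rule that chooses the rates may use the whole history and unlimited computation. Examples and comparators have norm at most one, the dimension is fixed, and the number of trials $T$ grows. With scalar rates the minimax relative loss is within $1$ of $2\sqrt T$ in dimension at least $k+3$, so a constant rate is essentially optimal. With $k=0$, in dimension at least two, it is $T^{1/3}$ up to logarithmic factors, both for nonnegative per-coordinate rates and for preconditioners with condition number at most a fixed $\kappa>1$. For the latter class momentum lowers the exponent to exactly $1/4$, for every $k\ge1$ in dimension at least $2k+8$. The lower bound of order $T^{1/4}$ also holds for per-coordinate rates with momentum, as in Adam. All lower bounds carry over to temporal-difference learning. Our rules for beating $\sqrt T$ use second order statistics to compute their rates.

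**Keywords:** on-line learning, relative loss bounds, adaptive learning rates, momentum, temporal-difference learning

## 1. Introduction

On-line linear regression has two kinds of guarantees. Gradient descent loses $O(\sqrt T)$ more than the best linear predictor in $T$ trials. Algorithms that multiply the gradient by an inverse covariance matrix lose only $O(\ln T)$ more. Many methods try to close this gap while keeping the form of a gradient step: they adapt the learning rate, use one rate per coordinate, or add momentum.

Forster and Warmuth (2003, Section 10) conjectured that no first order algorithm with adaptive learning rates reaches the logarithmic bound. Settling this requires a statement about every possible adaptation rule. We therefore restrict only the form of the update and ask how well the best rule can do.

In trial $t=1,\dots,T$,

- an instance $x_t\in\mathbb R^n$ with $\|x_t\|\le1$ is presented,
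- the learner predicts $w_t\cdot x_t$ with its current weight vector $w_t$,
- an outcome $y_t\in[-1,1]$ is revealed, and the learner computes $w_{t+1}$.

Let $\ell_t(w)=(y_t-w\cdot x_t)^2$ and let $\mathbb B$ be the Euclidean unit ball. The *relative loss* is

$$\sum_{t=1}^T\ell_t(w_t)-\min_{u\in\mathbb B}\sum_{t=1}^T\ell_t(u).\tag{1.1}$$

Let $\mathcal P$ be a set of matrices. A *first order algorithm with $k$ buffers and preconditioners in $\mathcal P$* starts with $w_1=0$ and the subspace $V_0=\{0\}$. After trial $t$ it chooses

$$m_t\in V_{t-1}+\operatorname{span}\{x_t\},\qquad P_t\in\mathcal P,\qquad V_t\subseteq V_{t-1}+\operatorname{span}\{x_t\},\tag{1.2}$$

where $V_t$ is a subspace of dimension at most $k$, and it sets

$$w_{t+1}=w_t+P_tm_t.\tag{1.3}$$

The choices in (1.2) are arbitrary deterministic functions of $T$ and of all examples seen so far. We write $R_T(k,\mathcal P)$ for the infimum, over these algorithms, of the worst case value of (1.1).

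We study the set $\mathcal D$ of nonnegative diagonal matrices and the sets $\mathcal P_\kappa$ of symmetric positive definite matrices with condition number at most $\kappa$. The gradient of $\ell_t$ is a multiple of $x_t$, so the model contains the following methods under any tuning of their parameters.

- $k=0$, $\mathcal P_1$: the Widrow-Hoff algorithm with adaptive rates of either sign.
- $k\ge1$, $\mathcal P_1$: momentum methods, L-BFGS with a scalar initial matrix (Liu & Nocedal, 1989), and Newton steps based on a Frequent Directions sketch (Luo et al., 2016).
- $k=0$, $\mathcal D$: IDBD (Sutton, 1992) and unprojected diagonal AdaGrad (Duchi, Hazan, & Singer, 2011).
- $k=1$, $\mathcal D$: Adam (Kingma & Ba, 2015). Its second moment estimates only affect $P_t$, so they do not count as a buffer.

Table 1 summarizes our results. Every entry is polynomial in $T$, which proves the conjecture for all of these classes.

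*Table 1.* Growth of $R_T(k,\mathcal P)$ for fixed $n,k,\kappa$. The upper bounds omit a factor of order at most $\sqrt{\ln T}$.

| Preconditioners | $k=0$, $n\ge2$ | $k\ge1$, $n\ge2k+8$ |
|---|---|---|
| scalar, $\mathcal P_1$ | $T^{1/2}$ | $T^{1/2}$ |
| $\mathcal P_\kappa$ with $\kappa>1$ | $T^{1/3}$ | $T^{1/4}$ |
| diagonal, $\mathcal D$ | $T^{1/3}$ | between $T^{1/4}$ and $T^{1/3}$ |

Thus momentum alone does not improve the worst case, whereas an arbitrarily mild preconditioner does. Once such a preconditioner is allowed, the first buffer improves the exponent again and further buffers do not.

Section 2 collects two standard tools and Section 3 reviews earlier work. Sections 4 and 5 give the upper bounds, and Section 6 gives the lower bounds. Section 7 treats temporal-difference learning. Section 8 shows that two relaxations of the model make polylogarithmic relative loss possible.

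## 2. Notation and preliminaries

A prime denotes the transpose, $\|z\|_A^2=z'Az$, and $A\preceq B$ means that $B-A$ is positive semi-definite. We put

$$\Gamma=1+n\ln(1+T),\qquad \varphi=\arcsin\frac{\kappa-1}{\kappa+1},\qquad \tau=\cot\varphi=\frac{2\sqrt\kappa}{\kappa-1},$$

with $\tau=\infty$ for $\kappa=1$. Trials with $x_t=0$ do not affect (1.1). Our algorithms ignore them, and our adversaries use them to pad a sequence to length $T$.

The first tool is the geometric form of the Kantorovich inequality.

**Lemma 2.1.** *Let $m,z\ne0$. There is a $P\in\mathcal P_\kappa$ with $Pm=z$ if and only if the angle between $m$ and $z$ is at most $\varphi$. In particular, such a $P$ exists if $\|z-m\|\le\|m\|\sin\varphi$.*

**Proof:** The condition $\|z-m\|\le\|m\|\sin\varphi$ implies that the angle is at most $\varphi$. Every $P\in\mathcal P_\kappa$ has a positive multiple within $\sin\varphi$ of $I$ in operator norm, which proves necessity.

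Conversely, let $m,z$ be unit vectors at angle $\psi\in(0,\varphi]$. Then $z\cos\psi-m=e\sin\psi$ for a unit vector $e$. Take a symmetric orthogonal matrix $Q$ with $Qm=e$. The matrix $I+Q\sin\psi$ lies in $\mathcal P_\kappa$ and maps $m$ to $z\cos\psi$. Rescaling finishes the proof. □

The second tool is ridge regression restricted to $\mathbb B$. For a parameter $a\ge1$ define

$$A_t=aI+\sum_{s\le t}x_sx_s',\qquad F_t(u)=a\|u\|^2+\sum_{s\le t}\ell_s(u),\qquad \Phi_t=\min_{\mathbb B}F_t.$$

The minimizer $u_{t+1}$ of $F_t$ over $\mathbb B$ is called the *leader*. We have $u_1=0$, $\Phi_0=0$, and, by first order optimality,

$$F_t(u)\ge\Phi_t+\|u-u_{t+1}\|_{A_t}^2\qquad(u\in\mathbb B).\tag{2.1}$$

Let $\zeta_t=x_t'A_t^{-1}x_t$. Then $\zeta_t\le1/a$. Also $\zeta_t=1-\det A_{t-1}/\det A_t\le\ln(\det A_t/\det A_{t-1})$, so $\sum_t\zeta_t\le\Gamma$.

**Lemma 2.2.** *For all $t$,*

$$\|u_{t+1}-u_t\|_{A_t}^2\le\ell_t(u_t)-(\Phi_t-\Phi_{t-1})\le4\zeta_t.\tag{2.2}$$

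*The leaders have relative loss at most $a+4\Gamma$, and*

$$\|u_{t+1}-u_t\|\le\frac2a,\qquad\sum_t\|u_{t+1}-u_t\|^2\le\frac{4\Gamma}a,\qquad \Pi:=\sum_t\|u_{t+1}-u_t\|\le2\sqrt{\frac{T\Gamma}a}.\tag{2.3}$$

**Proof:** The left inequality in (2.2) is (2.1) at $u=u_t$. Let $g=(y_t-u_t\cdot x_t)x_t$. Applying (2.1) to $F_{t-1}$ and expanding $\ell_t$ gives, for $u\in\mathbb B$,

$$F_t(u)\ge\Phi_{t-1}+\ell_t(u_t)-2g\cdot(u-u_t)+\|u-u_t\|_{A_t}^2\ge\Phi_{t-1}+\ell_t(u_t)-g'A_t^{-1}g.$$

Since $g'A_t^{-1}g\le4\zeta_t$, the right inequality follows. Summing it and using $\Phi_T\le a+\min_{\mathbb B}\sum_t\ell_t$ bounds the relative loss. Finally, (2.3) follows from $A_t\succeq aI$ and the Cauchy-Schwarz inequality. □

## 3. Known relative loss bounds and lower bounds

Logarithmic bounds for second order algorithms go back to Foster (1991), Vovk (2001), and Azoury and Warmuth (2001). Lemma 2.2 is a standard analysis of this kind; see also Hazan, Agarwal, and Kale (2007).

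Cesa-Bianchi, Long, and Warmuth (1996) analyzed the Widrow-Hoff algorithm with a constant rate tuned to a parameter $K$. For instances in $\mathbb B$, it loses at most $2\sqrt K+1$ more than any $u\in\mathbb B$ whose total loss is at most $K$. The best $u$ has loss at most $T$, so

$$R_T(0,\mathcal P_1)\le2\sqrt T+1.\tag{3.1}$$

In fixed dimension and with bounded outcomes, no lower bound for all algorithms can match (3.1). Earlier lower bounds for restricted algorithms are of three kinds.

- Span arguments (Kivinen, Warmuth, & Auer, 1997; Warmuth & Vishwanathan, 2005) use the fact that $w_t$ is a combination of past instances. This ceases to be a restriction once the instances span $\mathbb R^n$.
- Counterexamples such as that of Reddi, Kale, and Kumar (2018) for Adam concern particular adaptation rules.
- Memory lower bounds for regression (Sharan, Sidford, & Valiant, 2019; Dagan, Kur, & Shamir, 2019) and feasibility (Blanchard, 2024; Yu & Blanchard, 2026) limit the number of stored bits. Blanchard shows in this way that gradient descent is Pareto-optimal for feasibility in high dimension. Our rules may remember everything exactly, so these bounds do not apply to them.

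We borrow two ideas. Choosing each move orthogonal to a few current vectors is a classical adversary strategy, used for example by Abernethy et al. (2008). Theorem 6.1 is a short application of it. The exponent $1/3$ appears in the work of Simchowitz (2020) as the best trade-off between relative loss and an explicit charge for moving the weights. Our model has no such charge. For $k=0$ we show that the form of the update acts like one, and we determine its size. The exponent $1/4$ requires different constructions for both bounds.

## 4. Relative loss bounds without buffers

Both rules in this section compute the leader and use the permitted steps to follow it.

**Theorem 4.1.** *$R_T(0,\mathcal D)\le9(n^2T\Gamma)^{1/3}+4\Gamma$. The bound is attained by gradient descent with nonnegative per-coordinate rates.*

**Proof:** Let $g_t=(y_t-w_t\cdot x_t)x_t$. Set $w_{t+1,i}=u_{t,i}$ if $g_{t,i}(u_{t,i}-w_{t,i})>0$, and leave coordinate $i$ unchanged otherwise. This step equals $P_tg_t$ for some $P_t\in\mathcal D$.

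Each coordinate of $w_t$ runs through a subsequence of the same coordinate of the leaders. Hence $\|w_t\|\le\sqrt n$ and $\sum_t\|w_{t+1}-w_t\|_1\le\sqrt n\,\Pi$. By convexity,

$$\ell_t(w_t)-\ell_t(u_t)\le2g_t\cdot(u_t-w_t)\le2(1+\sqrt n)\|w_{t+1}-w_t\|_1.$$

The relative loss is therefore at most $a+4\Gamma+4n\Pi$. Use (2.3) with $a=(n^2T\Gamma)^{1/3}$. □

**Theorem 4.2.** *There is an absolute constant $C$ such that for all $\kappa>1$,*

$$R_T(0,\mathcal P_\kappa)\le C\min\left\{\sqrt T,\ (\tau^2T\Gamma)^{1/3}+\Gamma\right\}.$$

**Proof:** By (3.1) we only need to prove the second bound, and only when $\tau^4\le T$. Take $a=1+(\tau^2T\Gamma)^{1/3}$, so that $a\ge1+\tau^2$.

The learner takes the permitted step that ends closest to $u_{t+1}$. Let $d_t=u_t-w_t$ and $z_t=u_{t+1}-w_t$. Let $\alpha\in[0,\pi/2]$ be the angle between $z_t$ and the line spanned by $x_t$. By Lemma 2.1, $\|d_{t+1}\|=\|z_t\|\max\{0,\sin(\alpha-\varphi)\}$. Thus

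$$\|d_{t+1}\|\le\|z_t\|\cos\varphi,\qquad\|d_{t+1}\|\le\|z_t\|-|z_t\cdot x_t|\sin\varphi.\tag{4.1}$$

Note that $z_t=d_t+(u_{t+1}-u_t)$ and $d_1=0$. If $\varphi\ge\pi/4$, summing the first inequality gives $\sum_t\|d_t\|\le\Pi\cos\varphi/(1-\cos\varphi)$. If $\varphi<\pi/4$, summing the second gives $\sum_t|d_t\cdot x_t|\le\Pi/\sin\varphi+\Pi$. In both cases

$$\sum_t|d_t\cdot x_t|\le4\tau\Pi\le8a.$$

The first inequality in (4.1), together with (2.3), also gives

$$\|d_t\|\le\frac{2\cos\varphi}{a(1-\cos\varphi)}\le\frac{4(1+\tau^2)}a\le4.$$

Therefore $\ell_t(w_t)-\ell_t(u_t)\le4|d_t\cdot x_t|+(d_t\cdot x_t)^2\le8|d_t\cdot x_t|$. The relative loss is at most $65a+4\Gamma$. □

## 5. A new algorithm with one buffer

Throughout this section $\kappa>1$ is fixed.

### 5.1. Motivation of the algorithm

With one buffer the learner can imitate any sequence of weight vectors, and it can confine the imitation error to the direction of the buffer.

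**Lemma 5.1.** *Let $v_1=0$ and $b_0=0$. Suppose that after each trial $t$ a rule chooses a target $v_{t+1}\in\mathbb R^n$ and a unit vector $b_t\in\operatorname{span}\{b_{t-1},x_t\}$. Then there is a first order algorithm with one buffer and preconditioners in $\mathcal P_\kappa$ whose weights satisfy*

$$w_{t+1}=v_{t+1}\pm\frac{\|v_{t+1}-v_t\|}{\sin\varphi}\,b_t.\tag{5.1}$$

**Proof:** Let $V_t=\operatorname{span}\{b_t\}$ and $e_t=w_t-v_t\in V_{t-1}$. Choose the sign in (5.1) so that $e_{t+1}\cdot e_t\le0$. Then $m_t=e_{t+1}-e_t$ satisfies (1.2), and $\|m_t\|\ge\|e_{t+1}\|$. The step $w_{t+1}-w_t$ differs from $m_t$ by $v_{t+1}-v_t$, whose norm is at most $\|m_t\|\sin\varphi$. So either the step and $m_t$ are both zero, or Lemma 2.1 applies. □

The error in (5.1) is cheap when the instances are nearly orthogonal to the buffer. To find such a buffer we run gradient descent with a very small rate. This is as good as following the leader unless the accumulated gradient has a large component in a poorly explored direction. When that happens, the accumulated gradient is itself the buffer we need. Table 2 gives the resulting rule.

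*Table 2.* The two-phase rule, with parameters $a\ge1$ and $\eta\in(0,1]$.

> The trials are divided into epochs. An epoch that starts at trial $s$ uses $A=A_{s-1}$. It ends after the first trial $t$ with $\det A_t>2\det A$, or after trial $T$.
>
> **Gradient phase.** Put $G_{s-1}=0$. For $t=s,s+1,\dots$ let
> $$v_t=u_s+\eta G_{t-1},\qquad\rho_t=y_t-v_t\cdot x_t,\qquad G_t=G_{t-1}+\rho_tx_t.$$
> Let $b_t=G_t/\|G_t\|$, or $b_t=x_t/\|x_t\|$ if $G_t=0$. The phase ends with the epoch, or after the first trial $e$ with
> $$G_e'A^{-1}G_e>\eta\|G_e\|^2.\tag{5.2}$$
>
> **Leader phase** (the remaining trials of the epoch, if any). Put $p=A^{-1}G_e/(G_e'A^{-1}G_e)^{1/2}$. Let $v_t=u_t$, and let $b_t$ be the normalized orthogonal projection of $p$ onto $\operatorname{span}\{b_{t-1},x_t\}$.
>
> The weights $w_t$ are given by (5.1).

There are at most $1+n\log_2(1+T)\le2\Gamma$ epochs. Before the last trial of an epoch, the eigenvalues of $A^{-1}A_t$ are at least one and have product at most two, so $A_t\preceq2A$. The last trial adds $x_tx_t'\preceq A$. Hence

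$$\sum_{t\text{ in the epoch}}x_tx_t'\preceq2A.\tag{5.3}$$

### 5.2. Analysis of the algorithm

We prove one lemma for each phase.

**Lemma 5.2.** *In a gradient phase consisting of the $l$ trials $s,\dots,e$, we have $\|v_t\|\le1+2\sqrt{\eta l}$ and*

$$\sum_{t=s}^e\rho_t^2\le16l,\qquad\sum_{t=s}^e\ell_t(v_t)-(\Phi_e-\Phi_{s-1})\le8+24\eta l.$$

**Proof:** Let $\bar\rho_t=y_t-u_s\cdot x_t\in[-2,2]$. Since $\eta G_{t-1}\cdot x_t=\bar\rho_t-\rho_t$ and $\eta\le1$,

$$\eta\left(\|G_t\|^2-\|G_{t-1}\|^2\right)\le2\rho_t\bar\rho_t-\rho_t^2\le\min\{4,\ 8-\rho_t^2/2\}.$$

Summation gives the first two claims.

Let $G=G_{e-1}$. The phase did not end earlier, so $G'A^{-1}G\le\eta\|G\|^2$. For $u\in\mathbb B$, with sums over $s\le t<e$,

$$\begin{aligned}
\sum(\ell_t(v_t)-\ell_t(u))&\le2\sum\rho_tx_t\cdot(u-v_t)\\
&=2G\cdot(u-u_s)-\eta\|G\|^2+\eta\sum\rho_t^2\|x_t\|^2\\
&\le\|u-u_s\|_A^2+16\eta l.
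\end{aligned}$$

Take $u=u_e$. By (2.1), $\Phi_{e-1}-\Phi_{s-1}\ge\|u-u_s\|_A^2+\sum\ell_t(u)$. The trials before $e$ therefore contribute at most $16\eta l$ to the last claim. Trial $e$ contributes at most $\ell_e(v_e)\le8+8\eta l$, because $\Phi_e\ge\Phi_{e-1}$. □

**Lemma 5.3.** *In a leader phase the vectors $b_t$ are well defined, and $\sum_t(b_{t-1}\cdot x_t)^2\le7/\eta$.*

**Proof:** We have $p'Ap=1$. Thus $\|p\|\le1$, and $\sum_t(p\cdot x_t)^2\le2$ by (5.3). Put $c_t=p\cdot b_t$. By (5.2), $c_e^2>\eta$. By the Pythagorean theorem and $\|x_t\|\le1$,

$$c_t^2-c_{t-1}^2\ge\big((p-c_{t-1}b_{t-1})\cdot x_t\big)^2.$$

In particular $\eta<c_t^2\le1$, so the projections never vanish. With $\delta_t=c_t^2/c_{t-1}^2-1$ we get

$$(b_{t-1}\cdot x_t)^2\le\frac{2(p\cdot x_t)^2}\eta+\min\{1,2\delta_t\}\le\frac{2(p\cdot x_t)^2}\eta+3\ln(1+\delta_t).$$

The sum is at most $4/\eta+3\ln(1/\eta)\le7/\eta$. □

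**Theorem 5.1.** *For every $\kappa>1$ there is a constant $C_\kappa$ such that*

$$R_T(1,\mathcal P_\kappa)\le C_\kappa\left(T^{1/4}\sqrt\Gamma+\Gamma\right).$$

**Proof:** Take $a=T^{1/4}\sqrt\Gamma$ and $\eta=a/T$. If $\eta>1$, the zero weight vector already has relative loss at most $T<a$. Otherwise we use the rule of Table 2. Implied constants below depend only on $\kappa$.

By Lemma 5.2 and (2.2), the targets $v_t$ have relative loss $a+O(\Gamma+\eta T)$. Let $\xi_t=|(w_t-v_t)\cdot x_t|$. The learner's additional loss in trial $t$ is at most $2|y_t-v_t\cdot x_t|\xi_t+\xi_t^2$. Here $\xi_1=0$, and for $t>1$,

$$\xi_t=\|v_t-v_{t-1}\|\,|b_{t-1}\cdot x_t|/\sin\varphi.$$

There are three kinds of trials.

*First trials of phases.* Here $v_t\in\mathbb B$. If the previous phase had length $l$, then $\xi_t=O(1+\sqrt{\eta l})$. These trials cost $O(\Gamma+\eta T)$ in total.

*Other trials of gradient phases.* Here $\xi_t=O(\eta|\rho_{t-1}|)$. By Lemma 5.2 these trials cost $O(\eta T)$.

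*Other trials of leader phases.* Here $v_{t-1}=u_{t-1}$ and $v_t=u_t$, so $\xi_t=O(1)$ and the cost is $O(\xi_t)$. By the Cauchy-Schwarz inequality, (2.3), and Lemma 5.3, the total is

$$O\left(\sqrt{\Gamma/a}\,\sqrt{\Gamma/\eta}\right)=O(\Gamma\sqrt T/a)=O(a).$$

Since $\eta T=a$, the theorem follows. □

## 6. Lower bounds

All adversaries in this section use the outcome $y_t=1$ in every trial. The learner may know this, so its difficulty comes entirely from the form of the update. For these outcomes,

$$\ell_t(w_t)-\ell_t(u)\ge2(u-w_t)\cdot x_t-(u\cdot x_t)^2.\tag{6.1}$$

### 6.1. Scalar learning rates

**Theorem 6.1.** *If $n\ge k+3$, then $2\sqrt T-1\le R_T(k,\mathcal P_1)\le2\sqrt T+1$. The lower bound holds even if $w_{t+1}$ and the $k$ buffers may be arbitrary vectors in $V_{t-1}+\operatorname{span}\{w_t,x_t\}$.*

**Proof:** The upper bound is (3.1). For the lower bound fix a unit vector $u$ and let $Z_t=V_{t-1}+\operatorname{span}\{w_t\}$. We maintain the inequality

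$$\operatorname{dist}(u,Z_t)^2\ge1-(t-1)/T,$$

which holds for $t=1$. For $t\le T$ the distance is at least $T^{-1/2}$, and $\dim Z_t^\perp\ge2$. So there is a unit vector $x_t\perp Z_t$ with $u\cdot x_t=T^{-1/2}$, and the adversary presents it. Since $Z_{t+1}\subseteq Z_t+\operatorname{span}\{x_t\}$, the squared distance falls by at most $1/T$.

The learner always predicts zero. Its relative loss is at least $T-T(1-T^{-1/2})^2=2\sqrt T-1$. □

### 6.2. Preconditioners without buffers

We now place a faint signal in one direction. Any step along that direction also moves the weights along a second direction, where the adversary can punish the learner.

**Theorem 6.2.** *Let $n\ge2$ and $\kappa\ge1$. Then*

$$R_T(0,\mathcal P_\kappa)\ge\frac14\left\lfloor\frac18\min\{\sqrt T,(\tau^2T)^{1/3}\}\right\rfloor,\qquad R_T(0,\mathcal D)\ge\frac14\left\lfloor\frac{T^{1/3}}8\right\rfloor.$$

*Both bounds also hold with weight decay, that is, for updates $w_{t+1}=\theta_tw_t+P_tm_t$ with adaptive $\theta_t\in[0,1]$.*

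**Proof:** For $\mathcal D$ put $\tau=1$. Let $L$ be the value of the floor in the claim, and assume $L\ge1$. Put $N=\lfloor T/L\rfloor$ and $\varepsilon=N^{-1/2}$. Since $N\ge T/(2L)$,

$$\varepsilon L\le\tau/16,\qquad\varepsilon^2L\le1/32.\tag{6.2}$$

Let $f=(1,1,0,\dots,0)'/\sqrt2$ and $h=(1,-1,0,\dots,0)'/\sqrt2$. Write $\alpha_t=w_t\cdot f$ and $\beta_t=w_t\cdot h$. The adversary plays $N$ runs of $L$ trials, using independent uniform signs $\sigma_1,\dots,\sigma_N$. With the convention $\operatorname{sign}0=1$, it presents in run $j$ the instances

$$x_t=\big(-\operatorname{sign}(\alpha_t)f+\varepsilon\sigma_jh\big)/\sqrt2.$$

We claim that every step $\Delta_t=P_tm_t$ satisfies

$$|\Delta_t\cdot f|\ge4\varepsilon L\,|\Delta_t\cdot h|.\tag{6.3}$$

For $\mathcal D$, the first two coordinates of $\Delta_t$ have a nonnegative product. So $|\Delta_t\cdot f|\ge|\Delta_t\cdot h|$, and (6.2) gives the claim. For $\mathcal P_\kappa$, the step is within angle $\varphi+\arctan\varepsilon$ of the line spanned by $f$. By (6.2), the cotangent of this angle is

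$$\frac{\tau-\varepsilon}{1+\tau\varepsilon}\ge\frac14\min\{\tau,1/\varepsilon\}\ge4\varepsilon L,$$

where the left side is read as $1/\varepsilon$ if $\tau=\infty$. This proves (6.3).

Let $J=\sum_{t\le NL}|\alpha_t|$. Since $|\Delta_t\cdot f|\le|\alpha_t|+|\alpha_{t+1}|$, we have $\sum_{t<NL}|\Delta_t\cdot h|\le J/(2\varepsilon L)$. Weight decay only shrinks $|\beta_t|$, and $\beta_1=0$, so the total change caused by decay obeys the same bound. The total variation of $\beta_1,\dots,\beta_{NL}$ is therefore at most $J/(\varepsilon L)$. If $t_j$ denotes the first trial of run $j$, then

$$\sqrt2\sum_tw_t\cdot x_t\le-J+\varepsilon L\sum_j\sigma_j\beta_{t_j}+\varepsilon L\cdot\frac J{\varepsilon L}=\varepsilon L\sum_j\sigma_j\beta_{t_j}.$$

The right side has mean zero, because $\beta_{t_j}$ is determined by the earlier signs.

Let $X=\sum_j\sigma_j$ and $u=\operatorname{sign}(X)h$. From $\mathrm EX^2=N$ and $\mathrm EX^4\le3N^2$, Hölder's inequality gives $\mathrm E|X|\ge\sqrt{N/3}$. By (6.1) the expected relative loss is at least

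$$\sqrt2\,\varepsilon L\sqrt{N/3}-NL\varepsilon^2/2=\left(\sqrt{2/3}-1/2\right)L\ge L/4.$$

Some choice of signs attains at least this value. □

Theorems 4.2 and 6.2 determine $R_T(0,\mathcal P_\kappa)$ in fixed dimension $n\ge2$ up to logarithmic terms and factors, even when $\kappa$ depends on $T$.

### 6.3. Preconditioners with buffers

One buffer defeats the previous adversary, because the learner can combine two instances to recover $h$. The new adversary keeps the instances and all buffers inside a slowly moving subspace. It changes the direction of the signal before any buffer can accumulate much of it.

For an orthogonal decomposition $\mathbb R^n=S\oplus U$, we write $z_S$ and $z_U$ for the components of $z$.

**Lemma 6.1.** *Let $n\ge2k+8$ and let $\mathcal P$ be $\mathcal P_\kappa$ or $\mathcal D$. There is an orthogonal decomposition $\mathbb R^n=S\oplus U$ with $\dim S=k+3$, and a $\mu\in(0,1]$, such that for all $m\in\mathbb R^n$ and $P\in\mathcal P$,*

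$$\|m_U\|\le\mu\|m_S\|\quad\Longrightarrow\quad\mu\|(Pm)_U\|\le\|(Pm)_S\|.\tag{6.4}$$

*For $\mathcal P_\kappa$ one can take $\mu=\kappa^{-1/2}$. For $\mathcal D$, $\mu$ depends only on $n$ and $k$.*

**Proof:** For $\mathcal P_\kappa$ take any decomposition. We have $\arctan\mu=\pi/4-\varphi/2$. If $m$ is within this angle of $S$, then by Lemma 2.1 the vector $Pm$ is within angle $\pi/4+\varphi/2=\pi/2-\arctan\mu$ of $S$. This is (6.4).

For $\mathcal D$, let $d=n-k-3$ and let $U$ consist of the vectors $(p(1),\dots,p(n))'$, where $p$ is a polynomial of degree less than $d$. A nonzero $z\in U$ has fewer than $d$ zero coordinates. A nonzero $s\in S=U^\perp$ has more than $d$ nonzero coordinates, since otherwise some vector of $U$ would interpolate $s$ on its support. So some product $s_iz_i$ is nonzero. Because $s\cdot z=0$, some product is negative.

Suppose that (6.4) fails along a sequence $\mu\to0$. Normalize $m$ and $Pm$ and pass to a convergent subsequence. The limits are unit vectors $s\in S$ and $z\in U$ with $s_iz_i\ge0$ for all $i$, a contradiction. □

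We can now prove the main lower bound.

**Theorem 6.3.** *Let $n\ge2k+8$, let $\mathcal P$ be $\mathcal P_\kappa$ or $\mathcal D$, and let $\mu$ be as in Lemma 6.1. Then*

$$R_T(k,\mathcal P)\ge\frac1{32}\left\lfloor\left(\frac{\mu^2T}9\right)^{1/4}\right\rfloor.$$

**Proof:** Let $L$ be the value of the floor, and assume $L\ge1$. Put

$$N=\left\lceil\frac{8L^3}{\mu^2}\right\rceil,\quad\varepsilon=\frac\mu{8L^{3/2}},\quad c=\varepsilon\sqrt L,\quad q=\frac1{2\sqrt L},\quad\eta=\frac1{2NL\varepsilon^2}.$$

These parameters satisfy

$$NL\le T,\quad NL\varepsilon^2\ge\frac L8,\quad c+\varepsilon L\le\frac\mu2,\quad qc=\frac\varepsilon2,\quad q=\frac{4\varepsilon L}\mu,\quad\eta\varepsilon L\le\frac12.\tag{6.5}$$

The adversary plays at most $N$ runs of $L$ trials. It maintains linear maps $M_t:S\to U$, starting with $M_1=0$. For each run $j$ it also has a reference vector $v_j\in U$, starting with $v_1=0$. For a trial $t$ of run $j$ define

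$$d_t=w_t-v_j,\qquad\omega_t=(d_t)_S+M_t'(d_t)_U\in S.$$

Let $\hat\omega_t=\omega_t/\|\omega_t\|$, with $\hat\omega_t=0$ if $\omega_t=0$. The strategy is given in Table 3.

*Table 3.* Run $j$ of the adversary.

> At the first trial $s$ of the run, choose a unit vector $h\in U$ orthogonal to $d_s$ and to the range of $M_s$.
>
> In each trial $t$ of the run, choose a unit vector $f_t\in S$ orthogonal to $V_{t-1}$, to $\omega_t$, and to $M_t'(d_t)_U$. Put
> $$M_{t+1}=M_t(I-f_tf_t')+\varepsilon hf_t',\qquad z_t=f_t-q\hat\omega_t,$$
> and present $x_t=\frac12(z_t+M_{t+1}z_t)$.
>
> After the run, let $G_j=\sum_{t\text{ in run }j}(x_t)_U$ and $v_{j+1}=v_j+\eta G_j$. Stop if $\|v_{j+1}\|\ge1/2$ or $j=N$.

The vectors $h$ and $f_t$ exist because $\dim U\ge k+5$ and $\dim S=k+3$. The rest of the proof has three steps.

*Step 1: the buffers stay close to $S$.* The definition of $M_{t+1}$ gives $M_{t+1}M_{t+1}'\preceq M_tM_t'+\varepsilon^2hh'$. Throughout a run that starts at trial $s$, therefore,

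$$M_{t+1}M_{t+1}'\preceq M_sM_s'+c^2hh'.$$

The two matrices on the right have orthogonal ranges. By induction over the runs, $\|M_t\|\le c$ for all $t$. In particular $\|x_t\|\le1$.

Let $\mathcal G_t=\{z+M_tz:z\in S\}$ be the graph of $M_t$. Assume that $V_{t-1}\subseteq\mathcal G_t$, which is true for $t=1$. Since $f_t\perp V_{t-1}$, the space $V_{t-1}$ also lies in $\mathcal G_{t+1}$, and so does $x_t$. Hence $m_t$ and $V_t$ lie in $\mathcal G_{t+1}$, which continues the induction. As $c\le\mu$, Lemma 6.1 shows that $\Delta_t=w_{t+1}-w_t$ satisfies

$$\|(\Delta_t)_S\|\ge\mu\|(\Delta_t)_U\|.\tag{6.6}$$

*Step 2: in each run, the sum of $d_t\cdot x_t$ is at most zero.* Fix a run with first trial $s$, and let $\beta_t=h\cdot d_t$. Then $\beta_s=0$. Because $f_t\perp M_t'(d_t)_U$,

$$(d_t)_S+M_{t+1}'(d_t)_U=\omega_t+\varepsilon\beta_tf_t.\tag{6.7}$$

Taking the inner product with $z_t$ and using $f_t\perp\omega_t$ yields

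$$2d_t\cdot x_t=\varepsilon\beta_t-q\|\omega_t\|.\tag{6.8}$$

If $t+1$ belongs to the same run, then $d_{t+1}=d_t+\Delta_t$, and (6.7) gives

$$\omega_{t+1}=\omega_t+\varepsilon\beta_tf_t+(\Delta_t)_S+M_{t+1}'(\Delta_t)_U.$$

Combining this with (6.6), we obtain

$$(\mu-c)|\beta_{t+1}-\beta_t|\le(\mu-c)\|(\Delta_t)_U\|\le\|\omega_{t+1}\|+\|\omega_t\|+\varepsilon|\beta_t|.$$

Let $B$ be the maximum of $|\beta_t|$ over the run, and let $J$ be the sum of $\|\omega_t\|$ over the run. Summation gives $(\mu-c)B\le2J+\varepsilon LB$. By (6.5), $B\le4J/\mu$. Now (6.8) and (6.5) imply

$$2\sum_{t\text{ in run }j}(w_t-v_j)\cdot x_t\le\varepsilon LB-qJ\le0.\tag{6.9}$$

*Step 3: a fixed comparator does better than the reference vectors.* We have $(x_t)_U=\frac12(\varepsilon h-qM_t\hat\omega_t)$ and $qc=\varepsilon/2$. Thus $\|(x_t)_U\|\le\varepsilon$ and $h\cdot x_t\ge\varepsilon/4$, so that

$$\varepsilon L/4\le\|G_j\|\le\varepsilon L.$$

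Let $u=\eta\sum_jG_j\in U$ be the final reference vector. The stopping rule and $\eta\varepsilon L\le1/2$ ensure that $u\in\mathbb B$. By (6.1) and (6.9), the relative loss is at least

$$2\sum_j(u-v_j)\cdot G_j-NL\varepsilon^2\|u\|^2=\frac{\|u\|^2}{2\eta}+\eta\sum_j\|G_j\|^2.$$

The equality uses $2\sum_jv_j\cdot G_j=\|u\|^2/\eta-\eta\sum_j\|G_j\|^2$ and the definition of $\eta$.

If $\|u\|\ge1/2$, the first term on the right is at least $NL\varepsilon^2/4\ge L/32$. Otherwise all $N$ runs were played, and the second term is at least $\eta N\varepsilon^2L^2/16=L/32$. □

For $\mathcal P_\kappa$ the bound has order $(T/\kappa)^{1/4}$. Thus, when $n\ge2k+8$, polylogarithmic relative loss requires condition numbers within a polylogarithmic factor of $T$, even with full matrices. Since $R_T(k,\mathcal P)$ is nonincreasing in $k$, all entries of Table 1 are now proved.

## 7. Temporal-difference learning

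In the model of Schapire and Warmuth (1996) and Forster and Warmuth (2003), the learner observes a reinforcement signal $r_t$ after its prediction. It is scored against $y_t=\sum_{s\ge t}\gamma^{s-t}r_s$, where $\gamma\in[0,1)$. We define first order algorithms by (1.2) and (1.3) as before, with choices based on the observed instances and signals.

**Corollary 7.1.** *For every $\gamma\in[0,1)$, the lower bounds of Theorems 6.1, 6.2, and 6.3 hold, under the same assumptions, for temporal-difference learning with outcomes in $[-1,1]$.*

**Proof:** Take $r_t=1-\gamma$ for all $t$. Then every outcome equals one, and the proofs apply unchanged. □

The TD($\lambda$) algorithm of Sutton (1988) has a single buffer, its eligibility trace. So in dimension four, every deterministic way of adapting its learning rate and its parameter $\lambda$ has worst case relative loss at least $2\sqrt T-1$. The temporal least squares algorithm of Forster and Warmuth has relative loss $O(\ln T/(1-\gamma))$ in the same setting.

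## 8. Other first order algorithms

For preconditioners in $\mathcal P_\kappa$, two restrictions of our model are essential for a polynomial lower bound. The first is determinism.

**Proposition 8.1.** *Fix $\kappa>1$. There is a randomized algorithm of the form (1.2)–(1.3) with $k=0$ and $\mathcal P=\mathcal P_\kappa$, using rates of both signs, whose expected relative loss is $O(\Gamma)$ on every sequence fixed in advance.*

**Proof:** Take $a=1$. Let $s=\sin\varphi$, $d_t=u_t-w_t$, and $z_t=u_{t+1}-u_t+\frac12s^2d_t$. With a fresh uniform sign, put

$$m_t=\pm\frac{\|z_t\|}{s\|x_t\|}x_t,\qquad w_{t+1}=w_t+z_t+m_t.$$

Lemma 2.1 shows that this step is permitted. Since $d_{t+1}=(1-s^2/2)d_t-m_t$, we have $\mathrm Ed_t=0$ for all $t$, and

$$\mathrm E\|d_{t+1}\|^2\le(1-s^2/2)\,\mathrm E\|d_t\|^2+\|u_{t+1}-u_t\|^2/s^2.$$

By (2.3), $\sum_t\mathrm E\|d_t\|^2\le8\Gamma/s^4$. The claim follows from $\mathrm E\ell_t(w_t)=\ell_t(u_t)+\mathrm E(d_t\cdot x_t)^2$. □

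In contrast, randomization does not help the Widrow-Hoff update. If the steps are integrable, the mean weights define a deterministic algorithm with $k=0$ and $\mathcal P=\mathcal P_1$. By convexity, its loss is at most the expected loss of the randomized algorithm.

The second restriction is that preconditioned vectors are not stored. In (1.3), as in Adam, the preconditioner is applied after the momentum. The opposite order is more powerful.

**Proposition 8.2.** *Fix $\kappa>1$. There is a deterministic choice of real numbers $\alpha_t,\beta_t,\eta_t$ and matrices $P_t\in\mathcal P_\kappa$ for which the update*

$$b_t=\beta_tb_{t-1}+\alpha_tP_tx_t,\qquad w_{t+1}=w_t+\eta_tb_t$$

*has relative loss $O(\Gamma\ln(2T))$.*

**Proof:** Let $B$ be the least integer with $\cos^B\varphi\le1/(3T)$. Take $a=2B$ and use blocks of $B$ trials. In a block that starts at trial $s$, hold the weights fixed, reset the buffer, and steer it toward $u_s-w_s$. As in (4.1), each trial shrinks the distance to this target by a factor $\cos\varphi$. At the end of the block, add the buffer to the weights.

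By induction, each $w_t$ is within $1/T$ of a leader $u_s$ with $t-2B<s\le t$. For $s\le i<t$ we have $A_t\preceq2A_i$. So (2.2) gives

$$|(u_t-u_s)\cdot x_t|\le\sum_{i=s}^{t-1}2\sqrt{2\zeta_i\zeta_t}\le\sqrt2\sum_{i=s}^{t-1}(\zeta_i+\zeta_t).$$

The sum over $t$ is $O(B\Gamma)$. All predictions are bounded by two in absolute value, so the learner loses $O(B\Gamma)$ more than the leaders. Lemma 2.2 completes the proof. □

## 9. Conclusion and open problems

We have proved the conjecture of Forster and Warmuth for deterministic updates of the form (1.2)–(1.3), with scalar, nonnegative diagonal, or boundedly conditioned preconditioners, in a dimension that depends only on the number of buffers. In five of the six cases of Table 1 we have found the minimax exponent.

The remaining case is that of diagonal preconditioners with buffers. Lemma 5.1 does not extend to it, because a diagonal matrix cannot move a coordinate in which $m_t$ vanishes. We do not know where in $[1/4,1/3]$ its exponent lies. We also do not know whether Theorem 6.3 survives adaptive weight decay, or what randomized scalar rates can achieve when $k\ge1$.

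Finally, the rules of Sections 4, 5, and 8 maintain the covariance matrix, so they save no computation over second order algorithms. They show what each form of update permits. Any stronger lower bound must also restrict the way the rates are computed.
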